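# Exact Radii of Stability of Global Error Bounds for Convex Inequality Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao characterized the convex inequalities whose small convex Lipschitz perturbations satisfy a global error bound with a common constant. We determine, in every Banach space, exactly how large the perturbations may be. The radius is the same for linear perturbations and for a much larger convex class, and it is an infimum of directional derivative quantities over a part of the solution set. We also compute the radius within which every perturbation merely has a global error bound, and the corresponding radii for nonconvex Lipschitz perturbations. For a continuous convex function in dimension at least two, it follows that existence of error bounds for all small perturbations in the larger convex class already forces a common constant. We then answer a question of the same authors on the stability described by their boundary condition alone. Finally, we remove the compactness and active index assumptions from their global theorem on semi-infinite systems.

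## 1. Introduction

This paper asks how much the data of a convex inequality $f(x)\le 0$ can change before its global error bound is lost. Such a bound estimates the distance to the solution set by a multiple of the residual $[f(x)]_+$. Hoffman [4] proved one for finite linear systems, and Robinson [9] for convex systems with a Slater point and a bounded solution set. These estimates underlie much of sensitivity and convergence analysis, where data are rarely exact.

Luo and Tseng [7] in 1994, for linear systems, and Deng [2] in 1998, for finite convex systems, related uniform boundedness of the constants under perturbation to Slater conditions for the system or for its recession system. Azé and Corvellec [1] studied the sensitivity of Hoffman constants. In 2010, Ngai, Kruger and Théra [6, 8] gave subdifferential criteria for stability, involving an asymptotic qualification condition in the global case. In 2018, Kruger, López and Théra [5] found the exact radius of *local* error bounds. For *global* error bounds they obtained lower and upper estimates, for families of perturbations whose definition involves the subgradients of $f$.

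Wei, Théra and Yao [10, Theorem 10] proved that the small convex Lipschitz perturbations of $f$ which vanish at a boundary point of the solution set share an error bound constant if and only if two conditions hold. The first is that $|\inf_{\|h\|=1}f'(x,h)|$ is bounded away from zero on that boundary. The second is a sequential condition (QC). They extended this to Banach spaces in [11, 12]. In [10, Remark 8], and again in [12, Remark 3.2], they asked whether the first condition alone characterizes some kind of stability.

We improve their theorem in three ways.

1. We find the exact radius of stability, for a larger class of convex perturbations (Theorem 7).
2. We find the exact radius when no common constant is demanded, for this class and for nonconvex Lipschitz perturbations (Theorems 10 and 11). The main step is the construction of a single convex perturbation which has no global error bound at all.
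3. We deduce that the common constant can be dropped from the characterization, and we replace (QC) by three elementary alternatives (Theorem 12).

Section 2 collects the tools. Section 3 proves these results and answers the question above (Theorem 15). Section 4 treats systems with arbitrarily many constraints, and Section 5 concludes.

## 2. Preliminaries

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $B(x,r)$ denote a closed ball. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions $X\to\mathbb R\cup\{+\infty\}$, and $\operatorname{Lip}(p)$ for the Lipschitz constant of $p:X\to\mathbb R$. Standard convex analysis can be found in [13].

For a proper lower semicontinuous $g$ with $S_g:=\{x:g(x)\le0\}\ne\emptyset$, put
$$\operatorname{Er}(g):=\inf_{g(x)>0}\frac{g(x)}{d(x,S_g)}\qquad(\inf\emptyset:=+\infty).$$
Thus $g$ has a global error bound exactly when $\operatorname{Er}(g)>0$. The modulus $\tau_{\min}(g)$ of [10] is $1/\operatorname{Er}(g)$.

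For $f\in\Gamma_0(X)$ and $x\in\operatorname{dom}f$, set
$$\beta(f,x):=\inf_{\|h\|=1}f'(x,h)=\inf_{y\ne x}\frac{f(y)-f(x)}{\|y-x\|},\qquad s(f,x):=[-\beta(f,x)]_+ ,$$
and let $s(f,x):=+\infty$ outside $\operatorname{dom}f$. For $r\ge0$, the sum rule gives
$$s(f,x)\le r\iff x\text{ minimizes }f+r\|\cdot-x\|\iff \|u\|\le r\text{ for some }u\in\partial f(x).\tag{2.1}$$
The set $\{x:s(f,x)>r\}=\bigcup_y\{x:f(x)>f(y)+r\|x-y\|\}$ is open. We also put
$$\theta(f):=\inf_{x\in X}s(f,x),\qquad D_f:=\{u\in X^*:f-u\text{ is bounded below}\}.$$

We use three standard facts. First, every $f\in\Gamma_0(X)$ is bounded below on bounded sets.

Second, if $\|x_k\|\to\infty$, $x_k/\|x_k\|\to e$ and $\limsup f(x_k)/\|x_k\|\le0$, then
$$f(x+te)\le f(x)\qquad(x\in X,\ t\ge0).\tag{2.2}$$
To see this, apply convexity and lower semicontinuity along $(1-\lambda_k)x+\lambda_kx_k$ with $\lambda_k=t/\|x_k\|$.

The third is Ekeland's principle [3]. If $\varphi$ is proper, lower semicontinuous and bounded below, $x\in\operatorname{dom}\varphi$ and $c>0$, then some $\hat x$ minimizes $\varphi+c\|\cdot-\hat x\|$ and satisfies $\varphi(\hat x)+c\|\hat x-x\|\le\varphi(x)$.

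The next lemma is known; see [1, 12] for (ii) and [9] for (iii).

**Lemma 1.** *Let $f\in\Gamma_0(X)$.*

(i) *Let $g=f+p$ with $\operatorname{Lip}(p)\le\varepsilon<r$. If $s(f,x)>r$ whenever $g(x)>0$, then $S_g\neq\emptyset$ and $\operatorname{Er}(g)\ge r-\varepsilon$.*

(ii) *If $S_f\ne\emptyset$, then $\operatorname{Er}(f)=\inf\{s(f,x):f(x)>0\}$.*

(iii) *If $f(z)<0$ and $S_f\subseteq B(z,R)$ with $R>0$, then $\operatorname{Er}(f)\ge-f(z)/R$.*

(iv) *$\theta(f)=d(0,D_f)=\inf\{r\ge0:f+r\|\cdot\|\text{ is bounded below}\}$.*

*Proof.* (i) Let $c=r-\varepsilon$ and $x\in\operatorname{dom}g$, and take $\hat x$ from Ekeland's principle for $[g]_+$. Suppose $g(\hat x)>0$. Then $f(y)<f(\hat x)-r\|y-\hat x\|$ for some $y$, and by convexity we may assume $c\|y-\hat x\|<g(\hat x)$. This gives $[g(y)]_++c\|y-\hat x\|<g(\hat x)$, a contradiction. So $\hat x\in S_g$ and $c\,d(x,S_g)\le[g(x)]_+$.

(ii) One inequality is (i) with $p=0$. For the other, $s(f,x)\ge f(x)/\|x-y\|$ whenever $f(x)>0$ and $y\in S_f$.

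(iii) Let $0<f(x)<\infty$ and $\lambda=f(x)/(f(x)-f(z))$. Then $y=x+\lambda(z-x)\in S_f$ and $\|x-y\|=\frac{\lambda}{1-\lambda}\|y-z\|\le Rf(x)/(-f(z))$.

(iv) The first quantity dominates the second by (2.1), since $\partial f(x)\subseteq D_f$. The second dominates the third, since $f+\|u\|\,\|\cdot\|\ge f-u$. If $f+r\|\cdot\|$ is bounded below, Ekeland's principle gives, for each $c>0$, a point with $s(f,\cdot)\le r+c$. So the third dominates the first. ∎

The following two lemmas adapt devices from the local theory [5, 8, 10]; compare in particular the proof of [5, Theorem 2.2].

**Lemma 2.** *Let $f\in\Gamma_0(X)$, $x\in\operatorname{dom}f$ and $|\beta(f,x)|<\varepsilon$.*

(i) *There is $u\in X^*$ with $\|u\|<\varepsilon$ and $\beta(f-u,x)=0$.*

(ii) *There is a convex $q$ with $q(x)=0$ and $\operatorname{Lip}(q)<\varepsilon$ such that $x$ is the unique minimizer of $f+q$ and $\beta(f+q,x)=0$.*

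*Proof.* The map $u\mapsto\beta(f-u,x)$ is finite and 1-Lipschitz. If $\beta(f,x)\le0$, take $u\in\partial f(x)$ with $\|u\|\le-\beta(f,x)$. Then $0\le\beta(f-u,x)\le\beta(f,x)+\|u\|\le0$.

If $\beta(f,x)>0$, choose a unit vector $h$ with $f'(x,h)<\varepsilon$, and $u_1$ with $\|u_1\|=\langle u_1,h\rangle=f'(x,h)$. Then $\beta(f-u_1,x)\le0$, so some $u\in[0,u_1]$ satisfies (i).

For (ii), take $q=-\langle u,\cdot-x\rangle+\eta\big(\sqrt{1+\|\cdot-x\|^2}-1\big)$ with $0<\eta<\varepsilon-\|u\|$. ∎

**Lemma 3.** *Let $\varphi\in\Gamma_0(X)$, $\varphi(a)=0$, $\eta>0$ and $R=\|y-a\|>0$. If $\varphi(y)\le\eta R$ and $\inf\varphi\ge-\eta R/2$, then $\operatorname{Er}(\varphi+\langle v,\cdot-a\rangle)\le4\eta$ for some $v$ with $\|v\|=\eta$.*

*Proof.* Choose $v$ with $\|v\|=\eta$ and $\langle v,y-a\rangle=\eta R$, and let $g=\varphi+\langle v,\cdot-a\rangle$. Then $0<g(y)\le2\eta R$. Every $x\in S_g$ has $\langle v,x-a\rangle\le\eta R/2$, so $d(y,S_g)\ge R/2$. ∎

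Call $T\subseteq X$ **thin** if $\sup_{x\in T}d(x,\mathbb Re)<\infty$ for some unit vector $e$. In that case every sequence in $T$ with $\|x_k\|\to\infty$ has a subsequence along which $x_k/\|x_k\|$ tends to $e$ or to $-e$. The last lemma is the geometric core of our construction.

**Lemma 4.** *Let $T\ni0$ be closed, convex and not thin, and let $\delta>0$. There are $v\in X^*$ and $y\in T$ such that $\|v\|=\delta$, $\langle v,y\rangle=1$, and $\{x\in T:\langle v,x\rangle\le1\}$ is not thin.*

*Proof.* Let $N=1/\delta$. We claim that some unit $w\in X^*$ satisfies $\sup_Tw>N$ and $\sup_T(-w)>N$.

Suppose not. By separation, the segment $[x,-y]$ then meets $B(0,N)$ for all $x,y\in T$. Let $x,y\in T$ with $\|y\|\ge\|x\|\ge3N$, and take $\lambda\in[0,1]$ with $\|\lambda x-(1-\lambda)y\|\le N$. Then $(1-2\lambda)\|x\|\le N$, so $\lambda\ge1/3$. Hence $\|x-\mu y\|\le3N$ for some $\mu\ge0$. This also gives $\big|\|x\|-\mu\|y\|\big|\le3N$, and therefore
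$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{6N}{\|x\|}.$$
Since $T$ is unbounded, there are $y_k\in T$ with $\|y_k\|\to\infty$. By the displayed inequality, $y_k/\|y_k\|$ is a Cauchy sequence, and its limit $e$ satisfies $d(x,\mathbb Re)\le6N$ for all $x\in T$. So $T$ is thin. This contradiction proves the claim.

Now $T=T_+\cup T_-$, where $T_\pm=\{x\in T:\pm\delta\langle w,x\rangle\le1\}$. Suppose both are thin, with lines $L_\pm$. As $T$ is not thin, both are unbounded and $L_+\ne L_-$. Applying (2.2) to the indicator function of $T$, we get unit vectors $e_\pm\in L_\pm$ with $T+te_\pm\subseteq T$ for $t\ge0$. Then $t(e_++e_-)\in T$ for all $t\ge0$. But the distance from these points to $L_+\cup L_-$ tends to infinity, which is impossible.

So one of $T_\pm$ is not thin; let $v=\pm\delta w$ accordingly. Since $0\in T$ and $\sup_Tv>1$, convexity provides $y$. ∎

## 3. Stability of Global Error Bounds for a Single Convex Inequality

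As in [10], we assume throughout this section that
$$f\in\Gamma_0(X),\qquad S:=S_f,\qquad\emptyset\ne\operatorname{bdry}S\subseteq f^{-1}(0).\tag{3.1}$$
For $a\in\operatorname{bdry}S$ and $\varepsilon>0$, consider the following classes:
$$\begin{aligned}
\mathcal L(a,\varepsilon)&:=\{f+\langle u,\cdot-a\rangle:\|u\|\le\varepsilon\},\\
\mathcal C(a,\varepsilon)&:=\{g\in\Gamma_0(X):f-\varepsilon\|\cdot-a\|\le g\le f+\varepsilon\|\cdot-a\|\},\\
\mathcal N(a,\varepsilon)&:=\{f+p:\operatorname{Lip}(p)\le\varepsilon,\ p(a)=0\}.
\end{aligned}$$
Their unions over $a\in\operatorname{bdry}S$ are $\mathcal L(\varepsilon)$, $\mathcal C(\varepsilon)$ and $\mathcal N(\varepsilon)$. Theorem 10 of [10] concerns $\mathcal L$ and $\mathcal C\cap\mathcal N$. Members of $\mathcal N$ need not be convex, and for $g\in\mathcal C$ the difference $g-f$ need not be Lipschitz. Section 4 shows that $\mathcal C$ is the class produced by perturbing the constraints of a system separately.

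For such a family $\mathcal P$, define the *uniform radius* and the *existence radius* by
$$r_{\rm un}(\mathcal P):=\sup\Big\{\varepsilon>0:\inf_{g\in\mathcal P(\varepsilon)}\operatorname{Er}(g)>0\Big\},$$
$$r_{\rm ex}(\mathcal P):=\sup\{\varepsilon>0:\operatorname{Er}(g)>0\text{ for all }g\in\mathcal P(\varepsilon)\},$$
with $\sup\emptyset:=0$. They will be expressed through the constants
$$\sigma_0:=\inf_{a\in\operatorname{bdry}S}|\beta(f,a)|,\qquad\sigma_\delta:=\inf_{-\delta\le f(x)\le0}|\beta(f,x)|\quad(0<\delta\le\infty),\qquad\sigma_{0+}:=\lim_{\delta\downarrow0}\sigma_\delta,$$
$$\kappa:=\inf_{x\in S,\ a\in\operatorname{bdry}S}\max\Big\{|\beta(f,x)|,\frac{-f(x)}{\|x-a\|}\Big\}\qquad(0/0:=0).$$
Clearly $\sigma_\infty\le\sigma_{0+}\le\sigma_0$ and $\sigma_\infty\le\kappa\le\sigma_0$. The boundary condition of [10] is $\sigma_0>0$.

We begin with some elementary properties. Part (ii) is known [6, 12].

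**Proposition 5.** (i) *If $\inf f=0$, then $\sigma_0=\sigma_{0+}=\sigma_\infty=\kappa=\beta(f,a)$ for every $a\in S$. If moreover $0<\varepsilon<\sigma_0$, then $S$ is a singleton and $\operatorname{Er}(g)\ge\sigma_0-\varepsilon$ on $\mathcal C(\varepsilon)$.*

(ii) *$\operatorname{Er}(f)\ge\sigma_0$. Hence $s(f,x)\ge\sigma_0$ for $x\notin S$.*

(iii) *If $S$ is unbounded, then $|\beta(f,\cdot)|=s(f,\cdot)$ on $\operatorname{dom}f$, and $\sigma_\infty=\theta(f)$.*

(iv) *If $D:=\operatorname{diam}S<\infty$ and $f(z)<0$, then $\sigma_{0+}\ge-f(z)/D$ and $\kappa\ge-f(z)/(2D)$.*

*Proof.* (i) If $S$ has two points, then $\beta(f,\cdot)=0$ on $S$. If $S=\{a\}$, all the constants equal $\beta(f,a)$, and each $g\in\mathcal C(\varepsilon)$ satisfies $g(a)=0$ and $g(x)\ge(\sigma_0-\varepsilon)\|x-a\|$ for $x\neq a$.

(ii) By (i), we may assume $\inf f<0$ and $\sigma_0>0$. Let $x\in\operatorname{dom}f\setminus S$, $0<r<\sigma_0$ and $0<\eta<1$. Ekeland's principle gives $a\in S$ with
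$$\|x-z\|+\eta\|z-a\|\ge d:=\|x-a\|\qquad(z\in S).$$
This forces $a\in\operatorname{bdry}S$. Since $a$ is not a minimizer, $\beta(f,a)<-r$, so $f(y)<-r\|y-a\|$ for some $y$. Put $m=f(x)/r$. For small $t>0$, convexity shows that
$$z=a+t(x-a)+tm\frac{y-a}{\|y-a\|}\in S.$$
Hence $(1-t)d+tm+\eta t(d+m)\ge d$, which gives $(1+\eta)m\ge(1-\eta)d(x,S)$. Let $\eta\downarrow0$ and $r\uparrow\sigma_0$, and use Lemma 1(ii).

(iii) If $\beta(f,x)>0$ at some point, all sublevel sets are bounded. This proves the first assertion, and the second follows from (ii).

(iv) For $x\in S$ we have $|\beta(f,x)|\ge(f(x)-f(z))/D$. This gives the first bound. It also shows that the two entries in the definition of $\kappa$ have sum at least $-f(z)/D$. ∎

### 3.1. Stability with a Common Constant

When $S$ is unbounded, we first tilt $f$ into a critical position.

**Proposition 6.** *Let $S$ be unbounded, $a\in\operatorname{bdry}S$ and $\sigma_\infty<\varepsilon\le|\beta(f,a)|$. There is $u$ with $\|u\|<\varepsilon$ such that $\varphi=f-\langle u,\cdot-a\rangle$ has $\theta(\varphi)=0$ and $S_\varphi$ unbounded.*

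*Proof.* If $\theta(f)=0$, take $u=0$. Otherwise, by Lemma 1(iv), choose $u_0\in D_f$ with $\|u_0\|<\varepsilon$. Then $t_*=\inf\{t\in[0,1]:tu_0\in D_f\}$ is positive, and $u=t_*u_0$ is a boundary point of $D_f$. Since $D_\varphi=D_f-u$, we get $\theta(\varphi)=0$ and $0\notin\operatorname{int}D_\varphi$.

As $\|u\|<s(f,a)$, we have $u\notin\partial f(a)$, that is, $\inf\varphi<0$. If $S_\varphi$ were bounded, Lemma 1(iii) would give $\varphi\ge c\|\cdot\|-C$ for some $c,C>0$. Then $0\in\operatorname{int}D_\varphi$, a contradiction. ∎

The next theorem gives the exact radius for the stability studied in [10].

**Theorem 7.** *One has*
$$r_{\rm un}(\mathcal L)=r_{\rm un}(\mathcal C\cap\mathcal N)=r_{\rm un}(\mathcal C)=\rho(f):=\begin{cases}\sigma_{0+}&\text{if $S$ is bounded},\\ \sigma_\infty&\text{if $S$ is unbounded}.\end{cases}$$
*If $S$ is unbounded, then $\operatorname{Er}(g)\ge\sigma_\infty-\varepsilon$ on $\mathcal C(\varepsilon)$, and $\inf_{\mathcal L(a,\varepsilon)}\operatorname{Er}=0$ for every $a\in\operatorname{bdry}S$ and every $\varepsilon>\sigma_\infty$.*

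*Proof.* Since $\mathcal L\subseteq\mathcal C\cap\mathcal N\subseteq\mathcal C$, the equalities follow from $r_{\rm un}(\mathcal C)\ge\rho(f)\ge r_{\rm un}(\mathcal L)$. We first note that
$$a\in\operatorname{bdry}S,\ \ |\beta(f,a)|<\varepsilon\quad\Longrightarrow\quad\inf_{\mathcal L(a,\varepsilon)}\operatorname{Er}=0.\tag{3.2}$$
Indeed, with $u$ from Lemma 2(i), the function $\varphi=f-\langle u,\cdot-a\rangle$ is nonnegative and has $\beta(\varphi,a)=0$. So Lemma 3 applies for every $\eta>0$.

*Case 1: $S$ is unbounded.* Let $g\in\mathcal C(\varepsilon)$. If $g+r\|\cdot\|$ is bounded below, so is $f+(r+\varepsilon)\|\cdot\|$. Lemma 1(ii) and (iv) therefore give
$$\operatorname{Er}(g)\ge\theta(g)\ge\theta(f)-\varepsilon=\sigma_\infty-\varepsilon.$$

Now fix $a\in\operatorname{bdry}S$ and $\varepsilon>\sigma_\infty$. By (3.2), we may assume that Proposition 6 applies, and we take its $u$ and $\varphi$. Let $0<2\eta<\varepsilon-\|u\|$, and choose $w\in D_\varphi$ with $\|w\|\le\eta$. The function $\varphi_1=\varphi-\langle w,\cdot-a\rangle$ is bounded below, and $\varphi_1(y)\le\eta\|y-a\|$ on the unbounded set $S_\varphi$. Lemma 3, with $y\in S_\varphi$ far enough from $a$, yields $g\in\mathcal L(a,\varepsilon)$ with $\operatorname{Er}(g)\le4\eta$. Let $\eta\downarrow0$.

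*Case 2: $S$ is bounded and $\inf f=0$.* Apply Proposition 5(i) and (3.2).

*Case 3: $D=\operatorname{diam}S<\infty$ and $f(z)<0$ for some $z$.* Let $\varepsilon<r<\sigma_0$ and $g\in\mathcal C(a,\varepsilon)$. For $x\in S_g$, Proposition 5(ii) gives
$$r\,d(x,S)\le[f(x)]_+\le\varepsilon\|x-a\|\le\varepsilon(d(x,S)+D).$$
Consequently,
$$S_g\subseteq B\Big(y,\frac{rD}{r-\varepsilon}\Big)\qquad\text{for every }y\in S.\tag{3.3}$$

**Claim.** *If $0<r<\sigma_{0+}$, there is $\delta>0$ such that every $a\in\operatorname{bdry}S$ admits $y$ with $f(y)\le-\delta$ and $\|y-a\|\le\delta/r$.*

Choose $0<\delta<-f(z)$ with $\sigma_\delta>r$. A point $x$ with $f(x)>-\delta$ is not a minimizer. Hence $s(f,x)\ge\sigma_\delta$, by definition if $x\in S$ and by Proposition 5(ii) otherwise. Lemma 1(ii) gives $\operatorname{Er}(f+\delta)>r$, and evaluating this at $a$ proves the Claim.

Let $\varepsilon<r<\sigma_{0+}$ and $g\in\mathcal C(a,\varepsilon)$. The point $y$ of the Claim has $g(y)\le-\delta(r-\varepsilon)/r$. By (3.3) and Lemma 1(iii),
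$$\operatorname{Er}(g)\ge\frac{\delta}{D}\Big(1-\frac{\varepsilon}{r}\Big)^2 .$$
This bound does not depend on $a$ or $g$, so $r_{\rm un}(\mathcal C)\ge\sigma_{0+}$.

Conversely, let $\varepsilon>\sigma:=\sigma_{0+}$. By Proposition 5(iv), $\sigma>0$. Fix $0<\eta<\sigma$ with $\sigma+3\eta<\varepsilon$, and take $\delta$ from the Claim for $r=\sigma-\eta$. Since $\sigma_{1/k}\le\sigma$, there are $x_k\in S$ and $u_k\in\partial f(x_k)$ with $f(x_k)\to0$ and $\|u_k\|\le\sigma+\eta$.

For large $k$, let $a_k\in\operatorname{bdry}S$ be the last point of $S$ on the ray from $z$ through $x_k$. Write $x_k=\lambda_kz+(1-\lambda_k)a_k$. From $f(x_k)\le\lambda_kf(z)$ we obtain $\lambda_k\to0$, and so
$$\|x_k-a_k\|\to0.\tag{3.4}$$
The function $\varphi_k=f-\langle u_k,\cdot-a_k\rangle$ vanishes at $a_k$, and $\inf\varphi_k=\varphi_k(x_k)\to0$. Let $y_k$ be given by the Claim for $a_k$, and put $R_k=\|y_k-a_k\|$. Since $(\sigma-\eta)R_k\le\delta$,
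$$\inf\varphi_k\le\varphi_k(y_k)\le-\delta+(\sigma+\eta)R_k\le2\eta R_k .$$
In particular $\liminf R_k\ge\delta/(\sigma+\eta)$, so $\inf\varphi_k\ge-\eta R_k$ for large $k$. Lemma 3, with $2\eta$ in place of $\eta$, gives $g\in\mathcal L(\varepsilon)$ with $\operatorname{Er}(g)\le8\eta$. Letting $\eta\downarrow0$ shows $r_{\rm un}(\mathcal L)\le\sigma_{0+}$. ∎

**Remark 8.** The results [10, Theorem 10] and [12, Theorem 3.4] decide when $r_{\rm un}(\mathcal L)$ and $r_{\rm un}(\mathcal C\cap\mathcal N)$ are positive. Theorem 7 computes them. It is a global counterpart of the local radius theorem [5, Theorem 2.2]. The global radius need not equal $\sigma_0$, the infimum of the local radii, even when $S$ is bounded; see Example 14.

### 3.2. Stability without a Common Constant

The perturbations used above make $\operatorname{Er}(g)$ small, but not necessarily zero. For polyhedral $f$, Hoffman's theorem shows that no member of $\mathcal L(\varepsilon)$ has $\operatorname{Er}(g)=0$. We therefore combine infinitely many linear perturbations.

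**Proposition 9.** *Let $\varphi\in\Gamma_0(X)$ be bounded below, let $\varphi(a)=0$, and suppose that $S_\varphi$ is not thin. For each $\eta>0$ there is a convex $p$ with $p(a)=0$, $\operatorname{Lip}(p)\le\eta$ and $\operatorname{Er}(\varphi+p)=0$.*

*Proof.* Assume $a=0$ and $\varphi\ge-C$ with $C>0$. Starting from $T_0=S_\varphi$, apply Lemma 4 repeatedly. We obtain $v_k\in X^*$ and $y_k\in T_{k-1}$ such that $T_k=\{x\in T_{k-1}:\langle v_k,x\rangle\le1\}$ is not thin, and
$$\langle v_k,y_k\rangle=1,\qquad\|v_k\|\le\frac{\eta}{2Ck},\qquad\|v_k\|\,\|y_j\|\le1\quad(j<k).$$
Then $\langle v_j,y_k\rangle\le1$ for all $j$ and $k$. For $j<k$ this holds because $y_k\in T_j$, and for $j>k$ by the last condition.

Let $p=2C\sup_j\langle v_j,\cdot\rangle$ and $g=\varphi+p$. The function $p$ is convex and $\eta$-Lipschitz, with $p(0)=0$ and $p(y_k)=2C$. Hence $C\le g(y_k)\le2C$.

If $x\in S_g$, then $p(x)\le C$, so $\langle v_k,y_k-x\rangle\ge1/2$. Thus $d(y_k,S_g)\ge1/(2\|v_k\|)$, and $\operatorname{Er}(g)\le4C\|v_k\|\to0$. ∎

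**Theorem 10.** (i) *One has*
$$r_{\rm ex}(\mathcal C)=\begin{cases}\sigma_0&\text{if $S$ is bounded or $\operatorname{dom}f$ is thin},\\ \sigma_\infty&\text{otherwise}.\end{cases}$$

(ii) *If $S$ is thin, then $r_{\rm ex}(\mathcal C\cap\mathcal N)=\sigma_0$. If $S$ is not thin and $f$ is bounded below, then $r_{\rm ex}(\mathcal C\cap\mathcal N)=0$.*

*Proof.* *Step 1: both radii are at most $\sigma_0$.* Let $a\in\operatorname{bdry}S$ and $|\beta(f,a)|<\varepsilon$. With $q$ from Lemma 2(ii), the function $g=f+q$ lies in $\mathcal C(a,\varepsilon)\cap\mathcal N(a,\varepsilon)$. It has $S_g=\{a\}$ and $\operatorname{Er}(g)=\beta(g,a)=0$.

*Step 2: if $g\in\Gamma_0(X)$, $g(z)<0$ and $T$ is thin, then*
$$\inf\{s(g,x):x\in T,\ g(x)>0\}>0.\tag{3.5}$$
Suppose that $x_k\in T$, $g(x_k)>0$ and $s_k=s(g,x_k)\to0$. From $g(x_k)-g(z)\le s_k\|x_k-z\|$ we get $\|x_k\|\to\infty$ and $g(x_k)/\|x_k\|\to0$. Along a subsequence, $x_k=z+t_ke+b_k$ with $\|e\|=1$, $t_k\to+\infty$ and $(b_k)$ bounded. By (2.2), $g(z+t_ke)\le g(z)$. Hence
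$$0<-g(z)\le g(x_k)-g(z+t_ke)\le s_k\|b_k\|\to0,$$
a contradiction.

*Step 3: the cases with radius $\sigma_0$.* Let $\varepsilon<\sigma_0$ and $g\in\mathcal C(a,\varepsilon)$. By Proposition 5(i), we may assume $\inf f<0$. Then $\beta(f,a)<-\varepsilon$, so $g(z)\le f(z)+\varepsilon\|z-a\|<0$ for some $z$. In each case $\operatorname{Er}(g)>0$:

- If $S$ is bounded, use (3.3) and Lemma 1(iii).
- If $\operatorname{dom}f=\operatorname{dom}g$ is thin, use (3.5) with $T=\operatorname{dom}g$ and Lemma 1(ii).
- If $S$ is thin and $g\in\mathcal N(\varepsilon)$, then $s(g,x)\ge s(f,x)-\varepsilon\ge\sigma_0-\varepsilon$ outside $S$. Use (3.5) with $T=S$ and Lemma 1(ii).

Together with Proposition 9, this proves (ii) and the first case of (i).

*Step 4: $S$ is unbounded and $\operatorname{dom}f$ is not thin.* Theorem 7 gives $r_{\rm ex}(\mathcal C)\ge\sigma_\infty$. Let $\varepsilon>\sigma_\infty$ and $a\in\operatorname{bdry}S$. We seek $g\in\mathcal C(a,\varepsilon)$ with $\operatorname{Er}(g)=0$. By Step 1, we may assume $|\beta(f,a)|\ge\varepsilon$.

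Take $u$ and $\varphi$ from Proposition 6, and put $\eta=(\varepsilon-\|u\|)/2$. Since $\theta(\varphi)=0$, there is $C>0$ with $\varphi+\eta\|\cdot-a\|\ge-C$.

If $S_\varphi$ is not thin, let $v=0$. If it is thin, then, as it is unbounded, (2.2) provides a unit vector $e$ with $\varphi(x+te)\le\varphi(x)$ for all $x$ and all $t\ge0$. In that case choose $v$ with $\|v\|=\langle v,e\rangle=\eta$. Define
$$\psi:=\max\{\varphi-\langle v,\cdot-a\rangle,\,-C\}.$$
Then $\psi\in\Gamma_0(X)$ is bounded below, $\psi(a)=0$, and
$$\varphi-\eta\|\cdot-a\|\le\psi\le\varphi+\eta\|\cdot-a\|.$$

The set $S_\psi$ is not thin. If $v=0$, it equals $S_\varphi$. Otherwise, for each $x\in\operatorname{dom}f$, it contains $x+te$ for all large $t$. If it lay within distance $R$ of a line through the origin, that line would be $\mathbb Re$. Then $\operatorname{dom}f$ would also lie within distance $R$ of $\mathbb Re$, contrary to assumption.

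Proposition 9 applied to $\psi$ now gives $g=\psi+p\in\mathcal C(a,\varepsilon)$ with $\operatorname{Er}(g)=0$. ∎

When the perturbed function need not be convex, the two radii always agree. The lower estimate below is a quantitative version of the argument for [10, Theorem 10].

**Theorem 11.** *One has $r_{\rm ex}(\mathcal N)=r_{\rm un}(\mathcal N)=\kappa$, and $\operatorname{Er}(g)\ge\kappa-\varepsilon$ on $\mathcal N(\varepsilon)$.*

*Proof.* Let $\varepsilon<\kappa$, $g\in\mathcal N(a,\varepsilon)$ and $g(x)>0$. If $x\notin S$, then $s(f,x)\ge\sigma_0\ge\kappa$. If $x\in S$, then $x\ne a$ and
$$\beta(f,x)\le\frac{-f(x)}{\|x-a\|}<\varepsilon<\kappa.$$
The definition of $\kappa$ then forces $\beta(f,x)\le-\kappa$. Lemma 1(i) gives $\operatorname{Er}(g)\ge\kappa-\varepsilon$.

Now let $\varepsilon>\kappa$. Choose $x\in S$ and $a\in\operatorname{bdry}S$ for which both entries in the definition of $\kappa$ are less than $\varepsilon$. If $x=a$, Step 1 of the preceding proof applies. Otherwise take $q$ from Lemma 2(ii) at $x$, and put
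$$p=\min\{q-f(x),\ \varepsilon\|\cdot-a\|\},\qquad g=f+p.$$
Since $q(a)-f(x)=(f+q)(a)-(f+q)(x)>0$, we have $p(a)=0$, so $g\in\mathcal N(a,\varepsilon)$. Since $-f(x)<\varepsilon\|x-a\|$, we have $g=f+q-f(x)$ near $x$. Thus $x$ is an isolated point of $S_g$, $g(x)=0$ and $\inf_{\|h\|=1}g'(x,h)=0$. Therefore $\operatorname{Er}(g)=0$. ∎

We can now strengthen the characterization in [10, Theorem 10], whose condition is (i) below.

**Theorem 12.** *Fix any $a\in\operatorname{bdry}S$. Conditions (i)–(v) are equivalent.*

(i) *For some $\tau>0$, one has $\sigma_0>\tau$ and* (QC)*: $\liminf_k|\beta(f,z_k)|>\tau$ whenever $z_k\in\operatorname{int}S$, $a_k\in\operatorname{bdry}S$ and $f(z_k)/\|z_k-a_k\|\to0$.*

(ii) *One of the following holds:* (a) *$S=\{a\}$ and $\beta(f,a)>0$;* (b) *$S$ is bounded and $\inf f<0$;* (c) *$\theta(f)>0$.*

(iii) *There are $c,\varepsilon>0$ with $\operatorname{Er}(g)\ge c$ for all $g\in\mathcal C(\varepsilon)\cup\mathcal N(\varepsilon)$.*

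(iv) *There are $c,\varepsilon>0$ with $\operatorname{Er}(g)\ge c$ for all $g\in\mathcal L(a,\varepsilon)$.*

(v) *For some $\varepsilon>0$, each $g\in\mathcal N(\varepsilon)$ has a global error bound.*

*If $\operatorname{dom}f$ is not thin, in particular if $f$ is real-valued and $\dim X\ge2$, they are also equivalent to:*

(vi) *For some $\varepsilon>0$, each $g\in\mathcal C(\varepsilon)$ has a global error bound.*

*Proof.* If $\kappa>0$, then (i) holds with any $\tau\in(0,\kappa)$. If $\kappa=0$, a minimizing sequence for $\kappa$ violates either $\sigma_0>0$ or (QC). Hence (i) means $\kappa>0$, and Theorem 11 gives (i) ⇔ (v) ⇒ (iv).

(iv) ⇒ (ii): If $S$ is unbounded, Theorem 7 and Proposition 5(iii) give (c). If $S$ is bounded and (b) fails, then (3.2) and Proposition 5(i) give (a).

(ii) ⇒ (iii): In case (c), $f$ is unbounded below, so $S$ is unbounded. In all three cases Proposition 5 shows that $\rho(f)>0$ and $\kappa>0$. Apply Theorems 7 and 11.

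Clearly (iii) implies (v) and (vi). Finally, let (vi) hold with $\operatorname{dom}f$ not thin. If $S$ is unbounded, Theorem 10 gives $\sigma_\infty>0$, which is (c). If $S$ is bounded, it gives $\sigma_0>0$, and so (a) or (b) holds. ∎

**Remark 13.** In finite dimensions, (c) says that the recession function of $f$ takes a negative value. Alternatives (b) and (c) are thus the ones found by Luo and Tseng [7] and Deng [2] for finite systems under other types of perturbation. Uniform stability for continuous members of $\mathcal N$ is stated in [11, Theorem 3.5]. The chief new point of Theorem 12 is that (v) and (vi) ask for no common constant. In addition, (iv) involves a single, arbitrary boundary point.

**Example 14.** (a) Suppose that $\dim X<\infty$ and $S$ is bounded. Then $\sigma_{0+}=\sigma_0$. This follows from Proposition 5(i) if $\inf f=0$, and otherwise from (3.4), compactness and the lower semicontinuity of $s(f,\cdot)$.

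In infinite dimensions the equality can fail. On $X=c_0$, let
$$f(x)=\max\Big\{\sup_n\big(|x_n|-1-\tfrac1n\big),\ 2(\|x\|-1)\Big\}.$$
Here $S$ is the unit ball. The first term is negative at each point of the unit sphere, so $\sigma_0=2$. At $(1-\frac1n)e_n$, $n\ge3$, the value of $f$ is $-2/n$ and the $n$th coordinate functional is a subgradient. Also $f(0)=-1$ gives $|\beta(f,x)|\ge1+f(x)$ on $S$. Hence $\sigma_{0+}=1$, and $r_{\rm un}(\mathcal C)=1<2=r_{\rm ex}(\mathcal C)$.

(b) For $f(x)=e^x-1$ on $\mathbb R$, we have $\sigma_0=1$ and $\sigma_\infty=0$. So (vi) holds and (iii) fails. The assumption on $\operatorname{dom}f$ is therefore needed.

(c) For $f(x)=|x_2|-1$ on the Euclidean plane, $r_{\rm ex}(\mathcal C\cap\mathcal N)=1$ and $r_{\rm ex}(\mathcal C)=\rho(f)=0$. So $\mathcal C$ cannot be replaced by $\mathcal C\cap\mathcal N$ in (vi).

### 3.3. Stability Described by the Boundary Condition

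By [10, Theorem 7], the condition $\sigma_0>0$ is necessary for uniform stability under $\mathcal C\cap\mathcal N$. It is sufficient for uniform stability under the convex Lipschitz perturbations with $S\subseteq S_g$. Remark 8 of [10] asks for a type of stability equivalent to $\sigma_0>0$, and conjectures that it lies strictly between these two.

We obtain one by allowing solutions to be lost only near the boundary. For $\varepsilon>0$ and an open set $U\supseteq\operatorname{bdry}S$, let
$$\mathcal W(\varepsilon,U):=\{g=f+p:\ \operatorname{Lip}(p)\le\varepsilon,\ S_g\ne\emptyset,\ S\setminus U\subseteq S_g\}.$$

**Theorem 15.** *For every $\varepsilon>0$,*
$$\sup_U\ \inf_{g\in\mathcal W(\varepsilon,U)}\operatorname{Er}(g)=[\sigma_0-\varepsilon]_+ .$$
*In particular, $\sigma_0>0$ if and only if there are $c,\varepsilon>0$ and an open $U\supseteq\operatorname{bdry}S$ with $\operatorname{Er}(g)\ge c$ on $\mathcal W(\varepsilon,U)$.*

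*Proof.* For the lower estimate, let $\varepsilon<r<\sigma_0$.

If $\inf f<0$, the open set $U=\{x:s(f,x)>r\}$ contains $\operatorname{bdry}S$ and $X\setminus S$. It therefore contains every point at which some $g\in\mathcal W(\varepsilon,U)$ is positive.

If $\inf f=0$, then $S=\{a\}$, and we take $U=X$. The point $a$ minimizes every $g\in\mathcal W(\varepsilon,U)$, so $g(a)\le0$. Hence $g(x)>0$ implies $x\notin S$ and $s(f,x)>r$.

In both cases Lemma 1(i) gives $\operatorname{Er}(g)\ge r-\varepsilon$.

For the upper estimate, fix $U$ and assume $\sigma_0<\infty$. Suppose first that $S=\{a\}$. If $\sigma_0=0$, then $\operatorname{Er}(f)=0$. Otherwise, for $0<\varepsilon'<\min\{\varepsilon,\sigma_0\}$, the function $g=f-\varepsilon'\|\cdot-a\|$ lies in $\mathcal W(\varepsilon,U)$ and has $\operatorname{Er}(g)=\sigma_0-\varepsilon'$. This gives the estimate.

Suppose now that $S$ is not a singleton. Take $a\in\operatorname{bdry}S$ with $b:=|\beta(f,a)|=-\beta(f,a)<\infty$. Choose $R>0$ with $B(a,2R)\subseteq U$ and $S\not\subseteq B(a,2R)$. For $0<t\le\varepsilon R$, put
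$$p(x)=\min\big\{t+\min\{\varepsilon,b\}\|x-a\|,\ \varepsilon[2R-\|x-a\|]_+\big\}.$$
This function vanishes outside $B(a,2R)$, so $g=f+p\in\mathcal W(\varepsilon,U)$. On $B(a,R/2)$ the minimum is attained by its first term. Thus $g(a)=t$, and $g(x)\ge t-[b-\varepsilon]_+\|x-a\|$ on that ball. It follows that
$$\operatorname{Er}(g)\le\frac{t}{d(a,S_g)}\le\max\Big\{\frac{2t}{R},[b-\varepsilon]_+\Big\}.$$
Let $t\downarrow0$ and take the infimum over $a$. ∎

**Remark 16.** (a) This stability has the conjectured position. By Lemma 1, uniform stability under Lipschitz perturbations with $S\subseteq S_g$ is equivalent to $\operatorname{Er}(f)>0$. The function $[x]_+$ on $\mathbb R$ has that property, although $\sigma_0=0$. Example 14(b), taken from [10], shows strictness on the other side.

(b) Nonconvex functions must be admitted in $\mathcal W$. For $f(x)=[x_1]_+$ on $\mathbb R^2$ and $U=\{|x_1|<e^{-|x_2|}\}$, every convex $g\in\mathcal W(\varepsilon,U)$ has $S\subseteq S_g$. Hence $\operatorname{Er}(g)\ge1-\varepsilon$, although $\sigma_0=0$. When $S$ is thin, Theorem 10(ii) gives a second answer to the question that uses convex functions only.

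## 4. Stability of Global Error Bounds for Semi-infinite Convex Constraint Systems

Let $I$ be any nonempty set, and let $f_i\in\Gamma_0(X)$ for $i\in I$. Consider the system
$$f_i(x)\le0\qquad(i\in I).$$
We assume that $f:=\sup_if_i$ satisfies (3.1). This is automatic if $f$ is real-valued and $\emptyset\ne S\ne X$. A family $(g_i)_{i\in I}$ in $\Gamma_0(X)$ is an *$\varepsilon$-perturbation* of the system if, for some $a\in\operatorname{bdry}S$,
$$f_i-\varepsilon\|\cdot-a\|\le g_i\le f_i+\varepsilon\|\cdot-a\|\qquad(i\in I).\tag{4.1}$$
This holds, for example, when $g_i=f_i+p_i$ with $p_i(a)=0$ and $\operatorname{Lip}(p_i)\le\varepsilon$.

**Theorem 17.** *If $0<\varepsilon<\rho(f)$, there is $c>0$ such that every $\varepsilon$-perturbation satisfies*
$$c\,d\big(x,\{y:g_i(y)\le0\text{ for all }i\in I\}\big)\le\sup_{i\in I}[g_i(x)]_+\qquad(x\in X).$$
*If $\varepsilon>\rho(f)$, no such $c$ exists, even if all constraints receive the same linear perturbation. In particular, such $c$ and $\varepsilon$ exist if and only if condition (ii) of Theorem 12 holds.*

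*Proof.* Taking suprema in (4.1) gives $\sup_ig_i\in\mathcal C(a,\varepsilon)$. Common linear perturbations produce every member of $\mathcal L(\varepsilon)$. Apply Theorems 7 and 12. ∎

The whole class $\mathcal C$ arises in this way, already from linear systems.

**Proposition 18.** *For each $g\in\mathcal C(a,\varepsilon)$ there are continuous affine functions $\ell_j$ and functionals $u_j$ with $\|u_j\|\le\varepsilon$, $j\in J$, such that*
$$f=\sup_{j\in J}\ell_j,\qquad g=\sup_{j\in J}\big(\ell_j+\langle u_j,\cdot-a\rangle\big).$$

*Proof.* Let $J$ consist of all pairs $(\ell,u)$ with $\ell\le f$ continuous and affine, $\|u\|\le\varepsilon$ and $\ell+\langle u,\cdot-a\rangle\le g$. By the sandwich theorem, any $\varphi\in\Gamma_0(X)$ with $\varphi\ge-\varepsilon\|\cdot-a\|$ majorizes $\langle u,\cdot-a\rangle$ for some $\|u\|\le\varepsilon$.

Taking $\varphi=g-\ell$ shows that every continuous affine minorant $\ell$ of $f$ occurs in a pair. Taking $\varphi=f-m$ shows that every continuous affine minorant $m$ of $g$ equals $\ell+\langle u,\cdot-a\rangle$ for some pair. Each of $f$ and $g$ is the supremum of its continuous affine minorants. ∎

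**Remark 19.** (a) In [10, Theorem 15] and [11, Theorem 3.2], the index set is compact and the data are continuous in the index. The active index sets of the original and perturbed systems must also satisfy inclusions at every point where $\beta(f,x)\ne0$. Theorem 17 needs none of these assumptions. The class $\mathcal C$ makes this possible because (4.1) passes to suprema, whereas a bound on $\operatorname{Lip}(g_i-f_i)$ does not.

(b) Consider a linear system $\langle a_i^*,x\rangle\le b_i$ with bounded data and an unbounded solution set. Then $f-\sup_i\langle a_i^*,\cdot\rangle$ is bounded, and Lemma 1(iv) gives
$$\rho(f)=\Big[-\inf_{\|h\|=1}\sup_{i\in I}\langle a_i^*,h\rangle\Big]_+ .$$
For the system $\pm x_2\le1$ in $\mathbb R^2$, this radius is zero although $\sigma_0=1$. Indeed, $\operatorname{Er}(|x_2|-1+\eta x_1)\le\eta$ for all $\eta>0$. So the boundary condition alone does not give uniform stability for linear systems, and Theorem 4.1 in the arXiv version of [12] needs an additional hypothesis such as (QC).

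## 5. Conclusions

The stability characterized in [10] has radius $\sigma_{0+}$ for a bounded solution set and $\sigma_\infty$ for an unbounded one. These values hold in every Banach space and remain valid when the constraints of a system are perturbed separately. The radii for the mere existence of global error bounds are determined for the classes $\mathcal C$ and $\mathcal N$. The boundary condition $\sigma_0>0$ corresponds to stability under perturbations that remove solutions only near the boundary.

One case is not settled here. If $f$ is unbounded below and $S$ is not thin, our results give only $\sigma_\infty\le r_{\rm ex}(\mathcal C\cap\mathcal N)\le\sigma_0$.
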